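\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{The Price of Security under Linear Temporal Logic Constraints when Attack Inputs Are Hidden}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller designed for the worst attack may perform poorly when nobody attacks. We study this trade-off in finite concurrent stochastic games with rational transition probabilities, where the adversary may always refrain from attacking and the controller sees the state but not the attack input. A history-dependent policy is scored by its probability of satisfying one linear temporal logic (LTL) formula without attack, and by its worst-case probability of satisfying a second, possibly identical, formula. We solve two problems. The first is to find the best worst-case guarantee available at an arbitrarily small loss of attack-free performance. We characterize it as a limit of least fixed points, and prove that it is an algebraic number that can be computed exactly. The second is to find the whole trade-off curve. We prove that the curve can be approximated within any $\epsilon>0$ in both coordinates, using certificates made of $O(1/\epsilon)$ polynomials of degree $O(\log(1/\epsilon))$ for each state of the product game. Both algorithms use quantifier elimination, and we do not claim that they are efficient. In a five-state example, full security costs arbitrarily little, while no finite-memory controller does better than tossing a coin between the attack-free design and the secure design.
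\end{abstract}

\section{Introduction}\label{sec:intro}

Autonomous systems are often given their tasks in linear temporal logic (LTL). When the only uncertainty is noise, the plant is a Markov decision process (MDP), and a controller that maximizes the probability of completing the task can be synthesized \cite{baier,ding}. Niu and Clark \cite{niu} added an adversary who knows the control policy and tampers with the control input. Their model is a concurrent stochastic game (SG), and their criterion is the worst-case satisfaction probability. Their experiments show that a policy designed without regard to the adversary can do much worse under attack than a secure policy.

A deployed system, however, may never be attacked, and then the precautions of the secure policy are wasted. This suggests the reverse comparison. \emph{How much attack-free performance must be given up for a given worst-case guarantee, and how much protection can be had almost for free?}

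If attacks were visible, the controller could change its behavior as soon as one began. The policies of \cite{niu} do not see the attack input, and an injected signal may produce a transition that noise could also have produced. The controller must therefore weigh statistical evidence and accept some false alarms. The adversary knows the test, and can attack rarely, weakly or late. Since LTL is undiscounted, no finite horizon is known in advance to be long enough.

We keep this information structure and allow arbitrary history-dependent policies. We assume that the game is finite, that its probabilities are rational, and that the adversary can always choose not to attack. Our contributions are the following.

\begin{itemize}
\item We determine the largest guarantee that is compatible with an arbitrarily small attack-free loss. It is the limit of least fixed points of operators that charge the adversary for the squared change it makes to the transition law. It is algebraic and exactly computable (Theorem~\ref{thm:free}).
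\item We prove that the whole trade-off curve can be approximated to any prescribed accuracy (Theorem~\ref{thm:curve}). The main step is the construction of nearly tight piecewise polynomial certificates. The number and degree of the polynomials at each state depend only on the accuracy.
\item We show that stationary policies, and indeed all finite-memory policies, can miss the benefit entirely, as can policies that are exactly optimal without attack (Proposition~\ref{prop:example}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:prelim} collects the results we use, and Section~\ref{sec:model} gives the model. The two problems are solved in Sections~\ref{sec:free} and~\ref{sec:curve}. Section~\ref{sec:case} contains the example, and Section~\ref{sec:conclusion} lists open questions.

\section{Related Work}\label{sec:related}

Each of our two criteria is well understood alone. The attack-free optimum is a model checking problem on an MDP \cite{baier}. The worst-case optimum was treated for stationary policies in \cite{niu}. For general policies it is the value of a concurrent parity game \cite{dam}; see \cite{asadi,polytime} for recent results on the complexity of concurrent games. These results do not say which pairs of values a single policy can achieve.

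The closest earlier question is that of Xu and Mannor \cite{xu}, who trade nominal against worst-case reward in uncertain MDPs. They compute the trade-off when only rewards are uncertain, and show that optimal policies may be non-Markovian when transitions are uncertain. Restricted Nash responses \cite{johanson} solve the analogous problem on finite game trees. Beyond worst-case synthesis \cite{bruyere,berthon,doyen} treats infinite horizons, but with turn-based, perfectly observed play and a guarantee that must hold on every play. Pareto curves for several reachability objectives can be approximated in turn-based SGs \cite{ashok}, again with perfect observation.

Statistical evidence does appear in multiple-environment MDPs \cite{raskin}, whose parity values can be approximated \cite{cdrs,bordais}. There the plant is one of finitely many MDPs and is fixed at the start. Our adversary chooses a new transition law at every step, in response to the history, and that law may be arbitrarily close to the nominal one. Stealthy attacks on MDPs have been studied for a given detector \cite{bozkurt} or a given control policy \cite{russo,santi}. We optimize over both. To our knowledge, neither of our problems was known to be algorithmically solvable for hidden, adaptive attack inputs and LTL objectives.

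We borrow several ideas. Using the promised continuation value as a state variable is standard in repeated moral hazard \cite{spear,aps}. Charging the adversary for departing from a nominal model is the multiplier approach to robust control \cite{hansen}. Our monitor is a test supermartingale \cite{ramdas}. Averaging shifted supersolutions follows Krylov \cite{krylov}, and our kernel comes from Landau's proof of the Weierstrass theorem. Finally, a remark that is commented out in the arXiv source of \cite{niu} proposes restricting the controller to actions that are optimal without attack. That restriction is one ingredient of Theorem~\ref{thm:free}.

\section{Preliminaries}\label{sec:prelim}

We write $\Delta(X)$ for the distributions on a finite set $X$, $\one_C$ for the indicator of $C$, and $\|\cdot\|$ for the Euclidean norm. Vectors are compared entrywise.

\subsection{Stochastic Games and LTL}

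An SG has a finite state set $S$ and finite nonempty action sets $U_C(s)$ and $U_A(s)$ for the controller and the adversary. At state $s$ they choose $a\in U_C(s)$ and $b\in U_A(s)$ simultaneously. The next state has distribution $P^s_{ab}\in\Delta(S)$, whose entries are rational. For $y\in\Delta(U_A(s))$ we put $P^s_{ay}=\sum_b y(b)P^s_{ab}$.

We are given two LTL formulas $\phi_0$ and $\phi_1$ over the state labels. Each is recognized by a deterministic parity automaton. We replace the SG by its product with these two automata, which does not affect what history-dependent policies can achieve. From now on $S$ is the state set of the product. Let $\Inf$ be the set of states that a play visits infinitely often. There are then families $\cF_0,\cF_1\subseteq 2^S$ such that $\phi_i$ is the event $\{\Inf\in\cF_i\}$. In particular, neither event depends on a finite prefix.

\subsection{Known Results}

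A set or function is \emph{definable} if it is described by a first-order formula over the ordered field of reals with rational coefficients. By effective quantifier elimination, a definable number is algebraic, and it can be computed exactly from its formula \cite{bpr}.

The maximal probability of a parity objective in a finite MDP is rational and computable \cite{baier}. Finite concurrent parity games are determined \cite{martin}. Their value is an explicit nesting of least and greatest fixed points of the one-step matrix game operator \cite{dam}, and is therefore definable.

We use martingale convergence and L\'evy's zero--one law \cite{williams}. We also use two inequalities. Ville's inequality says that a nonnegative supermartingale starting at $1$ ever exceeds $M$ with probability at most $1/M$ \cite{ramdas}. Hoeffding's lemma says that $\E e^{X-\E X}\le e^{\ell^2/8}$ when $X$ lies in an interval of length $\ell$ \cite{hoeffding}.

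\section{System Model}\label{sec:model}

Every set $U_A(s)$ contains an action $0$, meaning no attack. For the false data injection $u=u_C+u_A$ of \cite{niu}, it is the input $u_A=0$. A step $(s,a,s')$ is \emph{nominal} if $P^s_{a0}(s')>0$, and \emph{revealing} otherwise. Let $p$ be the least positive entry of the vectors $P^s_{a0}$.

A history $h_t=s_0a_0\cdots a_{t-1}s_t$ lists states and control actions, but no attack inputs. A control policy $\mu$ and an adversary policy $\tau$ map histories to mixed actions. They induce a law $\Pr_s^{\mu\tau}$ on plays from $s$. The \emph{nominal law} $\Pr_s^{\mu0}$ is obtained when the adversary always plays $0$. The \emph{nominal performance} and the \emph{guarantee} of $\mu$ are
\begin{equation*}
N(\mu,s)={\Pr}_s^{\mu0}(\phi_0),\qquad W(\mu,s)=\inf_\tau{\Pr}_s^{\mu\tau}(\phi_1).
\end{equation*}
The adversary would gain nothing by recalling its own inputs, since its action can be replaced by its conditional distribution given $h_t$.

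Put $v_0(s)=\sup_\mu N(\mu,s)$ and $v_1(s)=\sup_\mu W(\mu,s)$. The same conditioning argument shows that past actions are useless against an opponent who looks only at states. By determinacy, $v_1$ is thus the value considered in \cite{dam}. Hence $v_0$ and $v_1$ are definable. A policy is \emph{$\eta$-secure} at $s$ if its guarantee is at least $v_1(s)-\eta$.

Two instances of the model are worth noting.

\subsubsection{One Task}
If $\phi_0=\phi_1$, then $v_0(s)-N(\mu,s)$ is the price that $\mu$ pays for its guarantee when there is no attack.

\subsubsection{Joint Design of Controller and Detector}
Given a task $\phi$, add at each state an action that leads to an absorbing state labeled $\mathit{alarm}$. Take $\phi_0=\Box\neg\mathit{alarm}$ and $\phi_1=\phi\lor\Diamond\mathit{alarm}$. Then $1-N$ is the false alarm probability, and $1-W$ is the worst-case probability that the task fails undetected. The trade-off curve is the optimal operating characteristic over all controllers and detectors.

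\section{Problem Formulation -- Security at Vanishing Nominal Cost}\label{sec:free}

\subsection{Problem Statement}

\begin{definition}
A level $\beta$ is \emph{free} at $s$ if, for every $\eta>0$, some policy $\mu$ satisfies $N(\mu,s)\ge v_0(s)-\eta$ and $W(\mu,s)\ge\beta-\eta$. We call such a policy an \emph{$\eta$-witness} for $\beta$.
\end{definition}

The free levels form an interval $(-\infty,\theta(s)]$, where $0\le\theta(s)\le v_1(s)$.

\begin{problem}\label{prob:free}
Compute the largest free level $\theta(s)$.
\end{problem}

Both of our solutions follow the guarantee along the play. Fix $\mu$ and an initial state. For a history $h$ ending in $s$, let $\mu_h$ be the continuation of $\mu$ after $h$, and call $\beta(h)=W(\mu_h,s)$ the \emph{promise} at $h$. Write $\beta_t=\beta(h_t)$ and $x_t=\mu(h_t)$. Unless a superscript says otherwise, $\Pr$ and $\E$ refer to the nominal law, and a subscript $t$ means conditioning on $h_t$. Put
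\begin{equation*}
\omega_t=\E_t\big[(\beta_{t+1}-\beta_t)+(\beta_{t+1}-\beta_t)^2\big].
\end{equation*}

\begin{lemma}\label{lem:promise}
Every policy $\mu$ has the following properties.
\begin{enumerate}
\item[(i)] If $h$ ends in $s$ and $x=\mu(h)$, then $0\le\beta(h)\le v_1(s)$, and for every $y\in\Delta(U_A(s))$,
\begin{equation}\label{eq:keep}
\sum_{a,s'}x(a)P^s_{ay}(s')\,\beta(has')\ge\beta(h).
\end{equation}
\item[(ii)] We have $\omega_t\ge0$ and $\E\sum_t\omega_t\le2$. Almost surely $\beta_t$ has a limit $\beta_\infty$, which is $0$ if $\phi_1$ fails.
\item[(iii)] Almost surely on $\phi_0$, every $s\in\Inf$ satisfies $v_0(s)=1$ and $\beta_\infty\le\theta(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bounds in (i) are immediate. The adversary can play $y$ and then respond almost optimally to each continuation, which gives \eqref{eq:keep}.

Taking the action $0$ in \eqref{eq:keep} shows that $\beta_t$ is a submartingale with values in $[0,1]$. It therefore converges, and $\omega_t\ge0$. Moreover $\E(\beta_{t+1}-\beta_t)^2\le\E(\beta_{t+1}^2-\beta_t^2)$, so telescoping gives $\E\sum_t\omega_t\le2$. Finally, $\beta_t\le\Pr_t(\phi_1)$, which tends to the indicator of $\phi_1$ by L\'evy's law. This proves (ii).

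Likewise, $N(\mu_{h_t},s_t)=\Pr_t(\phi_0)\to1$ almost surely on $\phi_0$. The continuations at the visits to $s\in\Inf$ then show that $v_0(s)=1$ and that $\beta_\infty$ is free at $s$.
\end{proof}

\subsection{Computing the Largest Free Level}

We first construct an attack monitor. We then find the sets of states in which a promise can be kept forever at negligible nominal cost. Finally, we determine how much of the promise can be kept on the way to those sets.

For $u\in[0,1]^S$, define the vector $u^{s,a}$ by
\begin{equation*}
u^{s,a}(s')=\begin{cases}u(s')&\text{if $(s,a,s')$ is nominal,}\\ v_1(s')&\text{if it is revealing.}\end{cases}
\end{equation*}
For $\gamma\ge1$ and $x\in\Delta(U_C(s))$, let
\begin{multline}\label{eq:H}
H_\gamma(s,x,u)=\min_{y\in\Delta(U_A(s))}\sum_a x(a)\Big[P^s_{ay}\cdot u^{s,a}\\
+\tfrac1\gamma\|P^s_{ay}-P^s_{a0}\|^2\Big].
\end{multline}
The quadratic term charges the adversary for being visible. The controller cannot evaluate this charge, because it does not see $y$. The next lemma replaces it by an observable score.

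\begin{lemma}\label{lem:score}
For all $s,x,u,\gamma$ there are vectors $\xi_a\in\mathbb{R}^S$, $a\in U_C(s)$, with entries at most $4/\gamma$, such that
\begin{align}
&\sum_{s'}P^s_{a0}(s')e^{\gamma\xi_a(s')}\le1\quad\text{for all }a,\label{eq:score1}\\
&\sum_a x(a)P^s_{ay}\cdot(u^{s,a}+\xi_a)\ge H_\gamma(s,x,u)\quad\text{for all }y.\label{eq:score2}
\end{align}
\end{lemma}

\begin{proof}
Let $y^*$ attain the minimum in \eqref{eq:H}. Put $w_a=P^s_{ay^*}-P^s_{a0}$ and
\begin{equation*}
\gamma\xi_a(s')=2w_a(s')-2P^s_{a0}\cdot w_a-\|w_a\|^2\le4.
\end{equation*}
The entries of $2w_a$ lie in an interval of length $2\sqrt2\|w_a\|$, so Hoeffding's lemma gives \eqref{eq:score1}. Next,
\begin{equation*}
\gamma P^s_{ay}\cdot\xi_a=2w_a\cdot(P^s_{ay}-P^s_{a0})-\|w_a\|^2.
\end{equation*}
Hence the left side of \eqref{eq:score2} is the tangent at $y^*$ to the convex function minimized in \eqref{eq:H}. First-order optimality of $y^*$ gives \eqref{eq:score2}.
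\end{proof}

\textbf{The monitor.} Fix $\kappa\in(0,1]$ and put $\gamma=\kappa^{-2}$. Let $\mu$ be a policy, let $\sigma$ be a stopping time, and let $u_0,u_1,\ldots$ be vectors with $0\le u_t\le v_1$. At step $t$, apply Lemma~\ref{lem:score} to $(s_t,x_t,u_{t+1},\gamma)$ and update
\begin{equation*}
X_{t+1}=X_t+\xi_{a_t}(s_{t+1}),\qquad X_0=0.
\end{equation*}
The monitor \emph{fires} at the first $t$ at which $X_t>\kappa$ or the step into $s_t$ was revealing. Let $T$ be the minimum of $\sigma$ and the firing time. Put $L_t=v_1(s_t)$ if the step into $s_t$ was revealing, and $L_t=u_t(s_t)$ otherwise. Finally, let
\begin{equation*}
d_t=\max\{0,\;u_t(s_t)-H_\gamma(s_t,x_t,u_{t+1})\}.
\end{equation*}

\begin{lemma}\label{lem:monitor}
The monitor fires with nominal probability at most $\kappa$. If $\sum_{t<T}d_t\le\kappa$ on every play, then for all $\tau$ and $n$,
\begin{equation*}
\E^{\mu\tau}[L_{n\wedge T}]\ge u_0(s_0)-6\kappa.
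\end{equation*}
\end{lemma}

\begin{proof}
Under the nominal law there are no revealing steps, and $e^{\gamma X_t}$ is a supermartingale by \eqref{eq:score1}. Ville's inequality bounds the firing probability by $e^{-1/\kappa}\le\kappa$.

By \eqref{eq:score2}, the process $L_t+X_t+\sum_{k<t}d_k$, stopped at $T$, is a submartingale under every $\tau$. It starts at $u_0(s_0)$. The second claim follows because $X_{n\wedge T}\le\kappa+4/\gamma\le5\kappa$.
\end{proof}

\textbf{Sustainable sets.} Fix a nonempty $C\subseteq S$ and a level $0\le\beta\le\min_{s\in C}v_1(s)$. The \emph{shortfall} of $x$ at $s\in C$ is
\begin{equation*}
c(s,x)=\beta-H_1(s,x,\beta\one_C).
\end{equation*}
It is nonnegative, as the action $0$ in \eqref{eq:H} shows. For $\gamma\ge1$,
\begin{equation}\label{eq:scale}
\beta-H_\gamma(s,x,\beta\one_C)\le\gamma\,c(s,x).
\end{equation}
To see this, let $y$ attain $H_\gamma$, and evaluate the expression for $H_1$ at the mixture of $y$ and $0$ with weights $1/\gamma$ and $1-1/\gamma$. The result is at most $H_\gamma/\gamma+(1-1/\gamma)\beta$.

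For $s,r\in C$, a \emph{leg} from $s$ to $r$ is a policy with a finite horizon and a rule for giving up. It \emph{succeeds} on reaching $r$ after at least one step. It \emph{fails} if, without having succeeded, it leaves $C$, gives up or reaches its horizon. Its cost is the sum of the shortfalls of the mixed actions it plays, plus $1$ if it fails.

\begin{definition}
The pair $(C,\beta)$ is \emph{sustainable} if, for all $s,r\in C$, there are legs from $s$ to $r$ of arbitrarily small nominal expected cost.
\end{definition}

By backward induction, the least expected cost with horizon $n$ is $(\Phi_r^n\one)(s)$. Here $\Phi_r$ acts on $[0,1]^C$ by
\begin{equation*}
(\Phi_rJ)(s)=\min\Big\{1,\;\min_x\Big[c(s,x)+\sum_a x(a)P^s_{a0}\cdot\hat J\Big]\Big\},
\end{equation*}
where $\hat J$ equals $0$ at $r$, $J$ on $C\setminus\{r\}$, and $1$ outside $C$. This map is monotone and continuous, so $\Phi_r^n\one$ decreases to its greatest fixed point. Thus $(C,\beta)$ is sustainable if and only if
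\begin{equation}\label{eq:test}
\forall r\in C\ \ \forall J\in[0,1]^C:\quad\Phi_rJ=J\ \Rightarrow\ J=0.
\end{equation}

Define the \emph{terminal level} $\rho(s)$ as follows. If $v_0(s)=0$, put $\rho(s)=v_1(s)$. Otherwise, $\rho(s)$ is the supremum of $0$ and all $\beta$ such that $(C,\beta)$ is sustainable for some $C\in\cF_0\cap\cF_1$ containing $s$. Note that $0\le\rho\le v_1$.

\begin{lemma}\label{lem:rhofree}
The level $\rho(s)$ is free at $s$.
\end{lemma}

\begin{proof}
The level $0$ is always free, and $v_1(s)$ is free when $v_0(s)=0$. It remains to show that $\beta$ is free at $s$ whenever $s\in C\in\cF_0\cap\cF_1$ and $(C,\beta)$ is sustainable.

Fix $\kappa\in(0,1]$. Let $\mu$ run successive legs until one fails, with targets that cycle through $C$. Choose the $j$th leg to have expected cost at most $\kappa^42^{-j}$. Let $\sigma$ be the first time $t$ at which a leg fails or $\sum_{k\le t}c(s_k,x_k)>\kappa^3$. This is a stopping time, since $h_t$ determines $x_t$. If $\sigma<\infty$, the total cost of the legs is at least $\kappa^3$. Markov's inequality gives $\Pr(\sigma<\infty)\le\kappa$.

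Run the monitor with $u_t=\beta\one_C$. By \eqref{eq:scale}, we have $\sum_{t<T}d_t\le\gamma\kappa^3=\kappa$. Let $\mu'$ follow $\mu$ until $T$ and then switch to a $\kappa$-secure policy. Every play with $T=\infty$ has $\Inf=C$, and so satisfies both formulas. Hence $N(\mu',s)\ge1-2\kappa$.

We have $L_T\le v_1(s_T)$ if $T<\infty$, and $L_n=\beta\le1$ for all $n$ otherwise. Lemma~\ref{lem:monitor} therefore gives, for every $\tau$,
\begin{equation*}
{\Pr}^{\mu'\tau}_s(\phi_1)\ge\lim_{n}\E^{\mu\tau}[L_{n\wedge T}]-\kappa\ge\beta-7\kappa.\qedhere
\end{equation*}
\end{proof}

Conversely, no policy can hold a promise above $\rho$ forever and still complete the nominal task.

\begin{lemma}\label{lem:tail}
For every policy, almost surely on $\phi_0$, we have $\beta_\infty\le\rho(s)$ for all $s\in\Inf$.
\end{lemma}

\begin{proof}
We claim that, almost surely, $(\Inf,\beta)$ is sustainable for every rational $\beta\in[0,\beta_\infty)$. This suffices, because $\beta_\infty\le v_1$ on $\Inf$, and $\beta_\infty>0$ implies $\Inf\in\cF_1$ by Lemma~\ref{lem:promise}(ii).

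Fix $C$ and $0\le\beta\le\min_Cv_1$ such that $(C,\beta)$ is not sustainable. There are $s^*,r\in C$ and $\eta>0$ such that every leg from $s^*$ to $r$ has expected cost at least $\eta$. It is enough to show that each event
\begin{equation*}
B_j=\{\Inf=C,\ \text{and }s_k\in C,\ \beta_k\ge\beta\text{ for all }k\ge j\}
\end{equation*}
has probability zero.

We first bound the shortfall at a history $h_k$ with $s=s_k\in C$ and $\beta_k\ge\beta$. Put $D_a(s')=\beta(h_kas')-\beta_k$. Let $R_a(s')$ equal $D_a(s')+\one_{S\setminus C}(s')$ if $(s,a,s')$ is nominal, and $0$ otherwise. Then
\begin{equation*}
(\beta\one_C)^{s,a}(s')-\beta\ge D_a(s')-R_a(s').
\end{equation*}
For nominal steps this holds because $\beta\le1$. For revealing steps it holds because $\beta(h_kas')\le v_1(s')$ and $\beta_k\ge\beta$. Also, for every $y$,
\begin{equation*}
P^s_{ay}\cdot R_a-\|P^s_{ay}-P^s_{a0}\|^2\le P^s_{a0}\cdot R_a+\tfrac14\|R_a\|^2.
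\end{equation*}
These two inequalities and \eqref{eq:keep} yield
\begin{align}
c(s,x_k)&\le\sum_{a,s'}x_k(a)P^s_{a0}(s')\Big(R_a(s')+\frac{R_a(s')^2}{4p}\Big)\nonumber\\
&\le\frac{\omega_k}{p}+\frac2p\,{\Pr}_k(s_{k+1}\notin C).\label{eq:shortfall}
\end{align}
The last step uses $R_a^2\le2D_a^2+2\cdot\one_{S\setminus C}$ and $\E_k[\beta_{k+1}-\beta_k]\ge0$.

Now let $t\ge j$ and $s_t=s^*$. Consider the leg to $r$ that follows $\mu_{h_t}$ and gives up when the promise is below $\beta$. On each play in $B_j$, it succeeds if its horizon is large enough. Sum \eqref{eq:shortfall} along the leg, add the failure probability, and let the horizon grow. This gives
\begin{equation*}
\eta\le\frac1p\,\E_t\sum_{k\ge t}\omega_k+\frac3p\big(1-{\Pr}_t(B_j)\big).
\end{equation*}
The first term is a nonnegative supermartingale whose mean tends to $0$ by Lemma~\ref{lem:promise}(ii), so it tends to $0$ almost surely. The second tends to $0$ almost surely on $B_j$ by L\'evy's law. Since $s^*$ is visited infinitely often on $B_j$, that event is null.
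\end{proof}

\textbf{Reaching the terminal level.} Bellman's equation reads $v_0(s)=\max_aP^s_{a0}\cdot v_0$. Let $U_C^*(s)$ be the set of maximizers, which we call \emph{conserving} actions. Define
\begin{multline}\label{eq:T}
(\cT_\gamma u)(s)=\max\Big\{\rho(s),\\
\min\big\{v_1(s),\max_{x\in\Delta(U_C^*(s))}H_\gamma(s,x,u)\big\}\Big\}.
\end{multline}
This map of $[0,1]^S$ is monotone and continuous, and its values lie between $\rho$ and $v_1$. Hence $\cT_\gamma^n\rho$ increases to its least fixed point $\theta_\gamma$. Since $H_\gamma$ is nonincreasing in $\gamma$, so is $\theta_\gamma$.

\begin{algorithm}[t]
\caption{Computing the largest free level.}\label{alg:free}
\begin{algorithmic}[1]
\State \textbf{Input:} Product SG with its two parity conditions
\State Compute $v_0$, $v_1$ and the sets $U_C^*(s)$
\State Compute $\rho$ using the test \eqref{eq:test}
\State Write a formula in $(\gamma,u)$ stating that $u$ is the least fixed point $\theta_\gamma$ of \eqref{eq:T}
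\State \Return $\inf_{\gamma\ge1}\theta_\gamma$, found by quantifier elimination
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:free}
In the model of Section~\ref{sec:model}, $\theta=\lim_{\gamma\to\infty}\theta_\gamma$. Each $\theta(s)$ is algebraic, and Algorithm~\ref{alg:free} computes it exactly.
\end{theorem}

\begin{proof}
Every object in Algorithm~\ref{alg:free} is definable from the preceding ones, so only the identity needs proof. Fix an initial state $s_0$.

\emph{The limit is free.} Fix $\kappa\in(0,1]$, $\gamma=\kappa^{-2}$ and $n\ge1$. Put $u_t=\cT_\gamma^{\,n-t}\rho$ for $t\le n$, and $u_t=\rho$ afterwards. Let $\sigma\le n$ be the first $t$ with $u_t(s_t)=\rho(s_t)$. For $t<\sigma$, equation \eqref{eq:T} provides $x_t\in\Delta(U^*_C(s_t))$ with $H_\gamma(s_t,x_t,u_{t+1})\ge u_t(s_t)$. Play these mixed actions and run the monitor. Then $d_t=0$ for $t<T$.

At time $T$, switch to a $\kappa$-secure policy if the monitor has fired. Otherwise switch to a $\kappa$-witness for $\rho(s_T)$, which exists by Lemma~\ref{lem:rhofree}. In both cases the continuation guarantees $L_T-\kappa$. By Lemma~\ref{lem:monitor}, the resulting policy guarantees $(\cT_\gamma^n\rho)(s_0)-7\kappa$.

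Only conserving actions are used before $T$, so $\E v_0(s_T)=v_0(s_0)$. The monitor fires with nominal probability at most $\kappa$, so the nominal performance is at least $v_0(s_0)-2\kappa$. Taking $\kappa$ small and then $n$ large shows that $\lim_\gamma\theta_\gamma(s_0)$ is free.

\emph{No larger level is free.} Fix $\gamma$, and put $u=\theta_\gamma$ and $\lambda=\gamma/p$. Let $\epsilon>0$, and let $\mu$ satisfy $W(\mu,s_0)\ge u(s_0)+2\epsilon$. We bound its nominal loss from below, independently of $\mu$.

Put $Z_t=\beta_t-u(s_t)\le1$, and let $\sigma$ be the first $t$ with $Z_t\le\epsilon$. Let $q_t$ be the mass that $x_t$ puts on nonconserving actions, and put $Q=\E\sum_tq_t$. Below, $\sum^*_a$ denotes a sum over conserving actions.

Take $t<\sigma$ and write $s=s_t$. Then $u(s)<\beta_t\le v_1(s)$. As $u=\cT_\gamma u$, it follows that $H_\gamma(s,x,u)\le u(s)$ for all $x\in\Delta(U^*_C(s))$. Apply this to $x_t$ conditioned on $U^*_C(s)$. We obtain $y$ such that, with $w_a=P^s_{ay}-P^s_{a0}$,
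\begin{equation}\label{eq:y}
{\sum_a}^{*}x_t(a)\Big[P^s_{ay}\cdot u^{s,a}-u(s)+\tfrac1\gamma\|w_a\|^2\Big]\le0.
\end{equation}
If $q_t=1$, any $y$ satisfies \eqref{eq:y}.

Let $D_a(s')$ be the value of $Z_{t+1}-Z_t$ after the step $(s,a,s')$. Put $R_a(s')=\max\{D_a(s'),-2/\lambda\}$ for nominal steps, and $R_a(s')=0$ for revealing ones. In both cases,
\begin{equation*}
\beta(h_tas')-\beta_t\le u^{s,a}(s')-u(s)+R_a(s').
\end{equation*}
Insert this bound into \eqref{eq:keep} for conserving actions, and bound the left side by $1$ for the others. With \eqref{eq:y}, we get
\begin{align*}
0&\le q_t+{\sum_a}^{*}x_t(a)\Big[P^s_{a0}\cdot R_a+w_a\cdot R_a-\tfrac1\gamma\|w_a\|^2\Big]\\
&\le q_t+{\sum_a}^{*}x_t(a)\,P^s_{a0}\cdot\big(R_a+\tfrac\lambda4R_a^2\big).
\end{align*}
Here we used $w_a\cdot R_a-\|w_a\|^2/\gamma\le\gamma\|R_a\|^2/4$ and $\|R_a\|^2\le P^s_{a0}\cdot R_a^2/p$. On nominal steps,
\begin{equation*}
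\lambda\big(R_a+\tfrac\lambda4R_a^2\big)=\max\{0,1+\tfrac\lambda2D_a\}^2-1\le e^{\lambda D_a}-1.
\end{equation*}
For nonconserving actions we use $e^{\lambda D_a}-1\ge-1$. It follows that $\E_t[e^{\lambda(Z_{t+1}-Z_t)}-1]\ge-(\lambda+1)q_t$. Multiply by $e^{\lambda Z_t}\le e^\lambda$ and sum over $t<n\wedge\sigma$ to get
\begin{align*}
e^{2\lambda\epsilon}-(\lambda+1)e^\lambda Q&\le\E e^{\lambda Z_{n\wedge\sigma}}\\
&\le e^{\lambda\epsilon}+e^\lambda\Pr(\sigma>n).
\end{align*}
Letting $n\to\infty$ gives
\begin{equation}\label{eq:lower}
Q+\Pr(\sigma=\infty)\ge\frac{e^{2\lambda\epsilon}-e^{\lambda\epsilon}}{(\lambda+1)e^\lambda}>0.
\end{equation}

It remains to show that both terms on the left cost nominal performance. Let $g>0$ be a lower bound for all positive numbers of the form $v_0(s)$ or $v_0(s)-P^s_{a0}\cdot v_0$. The bounded supermartingale $v_0(s_t)$ has a limit $V$, and $\E V\le v_0(s_0)-gQ$. By Lemma~\ref{lem:promise}(iii), $V=1$ almost surely on $\phi_0$.

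On $\{\sigma=\infty\}$ we have $v_1(s_t)\ge\beta_t>\rho(s_t)+\epsilon$ for all $t$. By the definition of $\rho$, this forces $v_0(s_t)>0$ for all $t$, so $V\ge g$. By Lemma~\ref{lem:tail}, it also forces $\phi_0$ to fail almost surely. Thus $\E V\ge N(\mu,s_0)+g\Pr(\sigma=\infty)$, and
\begin{equation*}
v_0(s_0)-N(\mu,s_0)\ge g\,\big(Q+\Pr(\sigma=\infty)\big).
\end{equation*}
By \eqref{eq:lower}, no level above $u(s_0)+2\epsilon$ is free. Since $\epsilon$ and $\gamma$ were arbitrary, $\theta\le\theta_\gamma$ for every $\gamma$.
\end{proof}

\section{Problem Formulation -- The Whole Trade-Off Curve}\label{sec:curve}

\subsection{Problem Statement}

Guarantees above $\theta$ have a positive price. For real $\beta$, define
\begin{equation*}
f(s,\beta)=\sup\{N(\mu,s):W(\mu,s)\ge\beta\},
\end{equation*}
with $\sup\emptyset=0$. This function is nonincreasing in $\beta$, and it equals $v_0(s)$ for $\beta<\theta(s)$. It is concave on $(-\infty,v_1(s))$, since an initial lottery between two policies is equivalent to a policy by Kuhn's theorem \cite{kuhn}.

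\begin{problem}\label{prob:curve}
Approximate $f$ with a prescribed error.
\end{problem}

The solution of Problem~\ref{prob:free} already tells us what nearly optimal policies look like.

\begin{proposition}\label{prop:structure}
For all $\mu$, $s$ and $\eta\in(0,1)$, there are an integer $n$ and a policy $\mu'$ such that $N(\mu',s)\ge N(\mu,s)-2\eta$ and $W(\mu',s)\ge W(\mu,s)-2\eta$, and $\mu'$ has the following form. It follows $\mu$ for $n$ steps, and then switches either to an $\eta$-witness for $\theta(s_n)$ or to an $\eta$-secure policy.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:promise}(iii), for large $n$ the event that $v_0(s_n)=1$ and $\beta_n\le\theta(s_n)+\eta$ has nominal probability at least $N(\mu,s)-\eta$. Use the witness on this event and the secure policy otherwise. This gives the bound on $N$. The continuation always guarantees $\beta_n-2\eta$, and $\E^{\mu\tau}\beta_n\ge\beta_0$ for every $\tau$ by \eqref{eq:keep}. This gives the bound on $W$.
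\end{proof}

Longer and longer prefixes thus approach the curve from below. The proposition gives no bound on $n$, so it does not say when to stop. For that we need upper bounds with a known error.

\subsection{Computing the Curve}

A \emph{move} at $(s,\beta)$, where $0\le\beta\le v_1(s)$, consists of a mixed action $x$ and vectors $0\le z_a\le v_1$ such that
\begin{equation*}
\sum_ax(a)P^s_{ab}\cdot z_a\ge\beta\qquad\text{for all }b\in U_A(s).
\end{equation*}
Given a move and a function $G$ of state and level, put
\begin{equation*}
\cL G=\sum_{a,s'}x(a)P^s_{a0}(s')\,G(s',z_a(s'))-G(s,\beta).
\end{equation*}
For an integer $m\ge2$, let $n_m$ be the least $n\ge1$ such that $(n+1)(15/16)^n\le m^{-3}$. Then $n_m=O(\log m)$.

\begin{definition}
A \emph{certificate of order $m$} is a function on $S\times[0,1]$ of the form
\begin{equation}\label{eq:form}
G(s,\beta)=\min\{\pi_{s,i}(\beta):0\le i\le m,\ |m\beta-i|\le1\},
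\end{equation}
where $i$ ranges over integers and the $\pi_{s,i}$ are real polynomials of degree at most $2n_m$, such that:
\begin{enumerate}
\item[(a)] $G\ge0$;
\item[(b)] $G(s,\beta)\ge1$ if $v_0(s)=1$ and $\beta\le\theta(s)+1/m$;
\item[(c)] $\cL G\le0$ for every move.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:sound}
For every certificate $G$ and every policy $\mu$, we have $N(\mu,s)\le G(s,W(\mu,s))$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:promise}(i), the mixed action $x_t$ and the next promises form a move at $(s_t,\beta_t)$. So $G(s_t,\beta_t)$ is a nonnegative supermartingale under the nominal law. By Lemma~\ref{lem:promise}(iii) and (b), it is eventually at least $1$, almost surely on $\phi_0$. Fatou's lemma finishes the proof.
\end{proof}

Condition (c) must hold exactly, since any error could accumulate over infinitely many steps. It is therefore not enough to approximate $f$ uniformly by polynomials. In the following construction, the error of a move is proportional to the change that it makes to the promise. A small concave term then absorbs it.

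\begin{lemma}\label{lem:complete}
For every $m\ge2$ there is a certificate of order $m$ with $G(s,\beta)\le f(s,\beta-5/m)+11/m$ on $S\times[0,1]$.
\end{lemma}

\begin{proof}
Put $\kappa=1/m$ and $\delta=m^{-3}$.

\emph{Step 1: Three properties of moves.} Fix a move at $(s,\beta)$. Let $\cL^tG$ denote $\cL$ applied to the shifted function $G(\cdot,\cdot-t)$. First,
\begin{equation}\label{eq:shift}
\cL^tf\le0\qquad\text{for all }t>0.
\end{equation}
Indeed, $z_a(s')-t<v_1(s')$. So there is a policy from $s'$ that guarantees $z_a(s')-t$ and has nominal performance arbitrarily close to $f(s',z_a(s')-t)$. Playing $x$ and then these policies guarantees $\beta-t$, which proves \eqref{eq:shift}.

Second, let $D=z_a(s')-\beta$, where $(a,s')$ has law $x(a)P^s_{a0}(s')$, and put $\omega=\E D+\E D^2$. The constraint for $b=0$ gives $\E D\ge0$. Let $\psi$ be a function of the level alone, with $|\psi'|\le M$ and with $\psi'$ being $2M$-Lipschitz. Taylor's formula gives
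\begin{equation}\label{eq:taylor}
\cL^t\psi\le M\omega\qquad\text{for all }t.
\end{equation}
For $\zeta(\beta)=2-\beta-\beta^2$, which maps $[0,1]$ into $[0,2]$, we have
\begin{equation}\label{eq:slack}
\cL\zeta=-(1+2\beta)\E D-\E D^2\le-\omega.
\end{equation}

Third, if a finite minimum $\min_jG_j$ is attained at $(s,\beta)$ by $G_i$, then
\begin{equation}\label{eq:min}
\cL\big(\min\nolimits_jG_j\big)\le\cL G_i.
\end{equation}

\emph{Step 2: Local polynomials.} Let $K(t)$ be the polynomial $(t(8\kappa-t))^{n_m}$, normalized to have integral $1$ on $I=(0,8\kappa)$. Put $I_0=[3\kappa,5\kappa]$. Substitute $t=4\kappa(1+r)$ and use $\int_{-1}^1(1-r^2)^n\,dr\ge2/(n+1)$. This gives
\begin{equation*}
\int_{I\setminus I_0}K(t)\,dt\le(n_m+1)(15/16)^{n_m}\le\delta.
\end{equation*}

For $0\le i\le m$, let $\psi_i$ equal $1$ on $[(i-6)\kappa,(i-2)\kappa]$ and $0$ outside $[(i-7)\kappa,(i-1)\kappa]$. Join these values by rescaled copies of $3r^2-2r^3$. Then \eqref{eq:taylor} holds for $\psi_i$ with $M=3m^2$. Put $f_i=\min\{f,\psi_i\}$. By \eqref{eq:shift}, \eqref{eq:taylor} and \eqref{eq:min}, every move satisfies $\cL^tf_i\le3m^2\omega$ for all $t\in I$. Define
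\begin{align*}
\bar f(s,\beta)&=\int_{I_0}K(t)\,f(s,\beta-t)\,dt,\\
\ell_i(s,\beta)&=\int_{I\setminus I_0}K(t)\,f_i(s,\beta-t)\,dt.
\end{align*}
The integrals exist because $f$ is monotone. For every move,
\begin{equation}\label{eq:pieces}
\cL\bar f\le0,\qquad\cL\ell_i\le3\delta m^2\omega,\qquad0\le\ell_i\le\delta.
\end{equation}

Suppose that $|m\beta-i|\le1$. Then $\psi_i(\beta-t)=1$ for $t\in I_0$. Also, $\beta-w\in[0,8\kappa]$ for every $w$ in the support of $\psi_i$. Therefore
\begin{equation}\label{eq:poly}
(\bar f+\ell_i)(s,\beta)=\int_{(i-7)\kappa}^{(i-1)\kappa}K(\beta-w)\,f_i(s,w)\,dw.
\end{equation}
The limits of integration do not depend on $\beta$. The right side is thus a polynomial in $\beta$ of degree at most $2n_m$.

\emph{Step 3: Gluing.} Put $\chi_i(\beta)=2\delta(m\beta-i)^2$ and
\begin{equation*}
G=\bar f+\min_{0\le i\le m}(\ell_i+\chi_i)+\delta+5\delta m^2\zeta.
\end{equation*}
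An integer $i$ nearest to $m\beta$ has $\ell_i+\chi_i\le3\delta/2$. Any $i$ with $|m\beta-i|>1$ has $\ell_i+\chi_i>2\delta$. So the minimum is attained only at indices with $|m\beta-i|\le1$. By \eqref{eq:poly}, $G$ has the form \eqref{eq:form}.

Condition (a) is clear. For (b), let $v_0(s)=1$ and $\beta\le\theta(s)+\kappa$. Then $\beta-t<\theta(s)$ for $t\in I_0$, so $f(s,\beta-t)=1$ there. Hence $\bar f(s,\beta)\ge1-\delta$ and $G(s,\beta)\ge1$.

For (c), take a move at $(s,\beta)$, and let $i$ attain the minimum there. Since $|m\beta-i|\le1$ and $m\ge2$,
\begin{equation*}
\cL\chi_i\le4\delta m\,\E D+2\delta m^2\,\E D^2\le2\delta m^2\omega.
\end{equation*}
By \eqref{eq:slack}, \eqref{eq:min} and \eqref{eq:pieces}, we get $\cL G\le(3+2-5)\delta m^2\omega=0$.

Finally, $\bar f(s,\beta)\le f(s,\beta-5\kappa)$ by monotonicity. The other terms of $G$ add up to at most $5\delta/2+10\delta m^2\le11/m$.
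\end{proof}

The construction uses the unknown function $f$, but an algorithm does not have to repeat it. Lemma~\ref{lem:complete} shows that it is enough to optimize over finitely many polynomial coefficients.

\begin{theorem}\label{thm:curve}
In the model of Section~\ref{sec:model}, for every integer $m\ge2$ one can compute a quantifier-free description of a function $F_m$ on $S\times[0,1]$ such that
\begin{equation}\label{eq:sandwich}
f(s,\beta)\le F_m(s,\beta)\le f\Big(s,\beta-\frac5m\Big)+\frac{11}m.
\end{equation}
In particular, $f(s,\beta)$ can be computed to any prescribed accuracy at every rational $\beta\in[0,v_1(s))$.
\end{theorem}

\begin{proof}
Define
\begin{equation*}
F_m(s,\beta)=\inf_G\ \sup_{\beta\le\beta'\le1}G(s,\beta'),
\end{equation*}
where $G$ ranges over the certificates of order $m$. The left inequality in \eqref{eq:sandwich} follows from Lemma~\ref{lem:sound} and condition (a). The right one follows from Lemma~\ref{lem:complete} and the monotonicity of $f$.

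A function of the form \eqref{eq:form} is specified by $|S|(m+1)(2n_m+1)$ real coefficients. Conditions (a)--(c) are first-order statements about these coefficients and the vectors $v_0$, $v_1$ and $\theta$. The last vector is definable by Theorem~\ref{thm:free}. So $F_m$ is definable, and quantifier elimination produces the description.

For $\beta<v_1(s)$, concavity and $0\le f\le1$ give $f(s,\beta-t)-f(s,\beta)\le t/(v_1(s)-\beta)$ for all $t>0$. Hence
\begin{equation*}
0\le F_m(s,\beta)-f(s,\beta)\le\frac1m\Big(11+\frac5{v_1(s)-\beta}\Big),
\end{equation*}
which proves the last claim.
\end{proof}

\section{Case Study}\label{sec:case}

Consider a vehicle with five states: $\mathit{wait}$, $\mathit{drift}$, $\mathit{goal}$, $\mathit{base}$ and $\mathit{crash}$. It starts at $\mathit{wait}$, the only state at which the players have a choice. The transitions from there are given in Table~\ref{tab:example}. The states $\mathit{drift}$ and $\mathit{goal}$ lead back to $\mathit{wait}$, while $\mathit{base}$ and $\mathit{crash}$ are absorbing. The task is
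\begin{equation*}
\phi_0=\phi_1=\Box\Diamond(\mathit{goal}\lor\mathit{base}),
\end{equation*}
which needs no additional automaton states.

\begin{table}[t]
\centering
\caption{Successors of the state $\mathit{wait}$. Where two are listed, each has probability $1/2$.}\label{tab:example}
\begin{tabular}{|c|c|c|}
\hline
Control action & No attack & Attack\\
\hline
probe & $\mathit{wait}$, $\mathit{drift}$ & $\mathit{drift}$\\
go & $\mathit{goal}$ & $\mathit{crash}$\\
abort & $\mathit{base}$, $\mathit{crash}$ & $\mathit{base}$, $\mathit{crash}$\\
\hline
\end{tabular}
\end{table}

Put $C=\{\mathit{wait},\mathit{drift},\mathit{goal}\}$. Always playing go gives $(N,W)=(1,0)$, and aborting at once gives $(1/2,1/2)$. Under permanent attack the vehicle never enters $\mathit{goal}$. Hence $v_0=1$ and $v_1=1/2$ on $C$.

By a \emph{finite-memory} policy we mean one driven by a finite automaton that reads states and control actions. Its outputs and updates are time-invariant, but may be randomized and hidden from the adversary.

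\begin{proposition}\label{prop:example}
In this game, started at $\mathit{wait}$:
\begin{enumerate}
\item[(i)] $\theta=v_1=1/2$, so $(N,W)$ can be arbitrarily close to $(1,1/2)$;
\item[(ii)] every policy with $N=1$ has $W=0$;
\item[(iii)] every finite-memory policy has $N+W\le1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We show that $(C,1/2)$ is sustainable, and then apply Lemma~\ref{lem:rhofree}. The shortfall is zero at $\mathit{drift}$ and $\mathit{goal}$. At $\mathit{wait}$, let $x$ play go with probability $q\le1/2$ and probe otherwise. If $y$ is the attack probability, then
\begin{equation*}
c(\mathit{wait},x)\le\max_{y}\Big[\frac{qy}2-\frac{(1-q)y^2}2\Big]\le\frac{q^2}4.
\end{equation*}
With $q=0$, the states $\mathit{wait}$ and $\mathit{drift}$ are reached almost surely with no shortfall. With $q>0$, the state $\mathit{goal}$ is reached after $1/q$ visits to $\mathit{wait}$ on average, so the expected total shortfall is at most $q/4$. Small $q$ and long horizons give legs of arbitrarily small cost.

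(ii) If $N=1$, abort is never used at $\mathit{wait}$ after a history of positive nominal probability. Under permanent attack, every step is nominal or leads to $\mathit{crash}$. So $\mathit{base}$ is never reached, and the task fails.

(iii) Under the nominal law, state and memory form a finite Markov chain. Let $\alpha$ be the nominal probability of aborting, so that $N\le1-\alpha/2$. Let $Y$ be the set of pairs, with state in $C$, from which aborting has nominal probability zero. Almost surely the chain aborts or enters $Y$, and it cannot leave $Y$ by a nominal step.

Let the adversary stay idle until time $n$ and attack forever afterwards. If the pair is in $Y$ at time $n$, it remains there unless the vehicle crashes, and the task fails. Thus $W$ is at most $\alpha/2$ plus the probability that the chain has neither aborted nor entered $Y$ by time $n$. Letting $n\to\infty$ gives $W\le\alpha/2$.
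\end{proof}

Tossing a coin between the two designs $(1,0)$ and $(1/2,1/2)$ already attains $N+W=1$. Finite memory therefore adds nothing in this example. The policy of Lemma~\ref{lem:rhofree} does better by probing longer and longer between its attempts to reach the goal.

\section{Conclusion}\label{sec:conclusion}

We studied the trade-off between attack-free and worst-case satisfaction of LTL formulas in finite concurrent SGs with hidden attack inputs and a no-attack action. The largest guarantee available at vanishing nominal cost is algebraic and exactly computable. The whole curve can be approximated with an explicit error bound. Finite-memory policies do not suffice for either problem.

Our algorithms establish computability, and the complexity of both problems remains open. We do not know whether one can decide exactly if a given pair $(N,W)$ is achievable. Our pointwise error bound also degenerates as $\beta$ approaches $v_1(s)$, so we do not compute the limit of $f$ at that end of the curve. A further question is whether the nominal criterion can be replaced by the average cost per cycle of \cite{niu}.

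\end{document}
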